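# Opinion Intervals with Near-Minimum Disagreement in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Friendly and hostile interactions in a social network can often be explained by giving each user a range of acceptable opinions. Blohm, Chen, Gionis and Neumann (NeurIPS 2025) formalized this as BEST INTERVAL APPROXIMATION. For complete signed graphs and a fixed number $k$ of intervals, they gave an approximation scheme for maximizing the number of satisfied edges. They left open whether one exists for minimizing the number of violated edges. We show that it does. Our algorithm computes a $(1+\varepsilon)$-approximation in time $O(n^2)+2^{O(k\log(k/\varepsilon)/\varepsilon^2)}$, which is linear in the input size for fixed $k$ and $\varepsilon$. The first term is optimal. Under the Exponential Time Hypothesis, the factor $k$ in the exponent cannot be replaced by any smaller power of $k$. For the maximization problem we remove the dependence on $k$ altogether, so that the number of intervals may be unrestricted.

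## 1 Introduction

People who hold different views may still get along, as long as there is some position that both accept. This relation is not transitive: a moderate can be on good terms with two people who are hostile to each other. Partitioning a network into disjoint camps, as CORRELATION CLUSTERING [5] does, cannot express such a pattern.

Blohm et al. [7] therefore proposed to represent each vertex of a signed graph by an interval on the real line. A positive edge asks for the two intervals to intersect, and a negative edge asks for them to be disjoint. Their main algorithmic result [7, Theorem 2.3] concerns complete signed graphs and solutions with at most $k$ distinct intervals. With probability $1-\delta$, it approximates the number of *satisfied* edges within a factor $1+\varepsilon$, in time $2^{O(k^2\log(k/(\varepsilon\delta))/\varepsilon^3)}\cdot n$.

This guarantee is least informative when the model fits well. It permits $\Theta(\varepsilon n^2)$ violated edges even if a perfect representation exists. An approximation of the number of *violated* edges does not have this weakness. Blohm et al. point out that overlaps break the known arguments for disjoint clusters, and they pose an approximation scheme for this objective as an open problem [7, Section 5].

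**Our results.** First, we solve this problem. On complete signed graphs, we approximate the minimum number of violated edges within a factor $1+\varepsilon$, with constant success probability, in time
$$O(n^2)+2^{O(k\log(k/\varepsilon)/\varepsilon^2)}$$
(Theorem 2.3). All hidden constants are absolute. The algorithm also works for $k$ prescribed intervals and, more generally, for any prescribed overlap pattern.

Second, we show that the dependence on $n$ and $k$ is close to the best possible. Any multiplicative approximation must read $\Omega(n^2)$ signs when $k\ge3$. When $k$ is unrestricted, there is no polynomial-time approximation scheme (PTAS) unless $\mathrm P=\mathrm{NP}$. The Exponential Time Hypothesis (ETH) excludes time $2^{O(k^{1-\gamma})}\mathrm{poly}(n)$ for every $\gamma>0$ (Theorem 2.2).

Third, we improve the theorem of Blohm et al. for its original objective. The exponent $O(k^2\log(k/(\varepsilon\delta))/\varepsilon^3)$ becomes $O(\log^2(1/\varepsilon)/\varepsilon^2)$ for every $k$, and $\delta$ contributes only a polylogarithmic factor (Theorem 2.4). For complete graphs, this answers their question about a PTAS when $k$ is not fixed.

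**Related work.** Pairwise disjoint intervals correspond to CORRELATION CLUSTERING with $k$ clusters. Giotis and Guruswami [12] gave a PTAS for its disagreement version. Karpinski and Schudy [17] obtained time $n^22^{O(k^6/\varepsilon^2)}$ through a scheme for *rigid* constraint satisfaction problems. Overlapping intervals are not rigid, as we explain in Section 2. Recent work on complete instances beyond this class gives a constant-factor approximation [2] and a quasi-polynomial-time scheme [8] for Min-2-SAT. Those algorithms are for Boolean variables.

Ban et al. [4] and Fomin et al. [11] gave approximation schemes for binary low-rank approximation. There, rows and columns are labeled separately, so one side is easy to optimize once the other is fixed. In our problem, a single labeling must serve both sides. We borrow their idea of estimating costs from a sample of each unknown cluster and an estimate of its size.

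To sample from small clusters, we use the list $k$-means technique of Bhattacharya, Jaiswal and Kumar [6], in the one-round form of Goyal, Jaiswal and Kumar [14]. It builds on [3, 16]. Lemma B.4 is a version of their argument, which we prove for completeness. Our main new ingredient is the greedy procedure of Lemma B.2. It descends from the hybrid arguments for dense problems in [12, 13, 19], but its error is multiplicative rather than additive.

For unrestricted $k$, general results on property testing [1, 10] already allow one to estimate the optimal value within $\varepsilon n^2$, with a far larger dependence on $\varepsilon$ than ours. The exponent in Theorem 2.4 matches, up to logarithmic factors, the one known for dense MAX CUT [19].

**Preliminaries.** Throughout, $G=(V,E^+\cup E^-)$ is a complete signed graph on $V=[n]$ with $n\ge2$, so each pair of vertices has exactly one sign. We assume $\varepsilon,\delta\in(0,1/2]$. Running times refer to a word RAM on which reading a sign and drawing a random integer take constant time.

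Intervals may be taken to be closed and bounded. To see this, mark a point in every interval and in every nonempty pairwise intersection, and shrink each interval to the convex hull of its marked points. Since only the order of the endpoints matters, $k$ intervals may further be taken to have endpoints in $[2k]$.

## 2 Problem Definition and Theoretical Results

We now state the problem and our theorems. The proofs are in the appendices.

**Problem 2.1** (BEST INTERVAL APPROXIMATION with $k$ intervals [7])**.** Given $G$ and $k\in\mathbb N\cup\{\infty\}$, choose nonempty intervals $\mathcal I=(I_v)_{v\in V}$, at most $k$ of them distinct, to minimize
$$\mathsf{dis}(G,\mathcal I)=|\{uv\in E^+: I_u\cap I_v=\emptyset\}|+|\{uv\in E^-: I_u\cap I_v\ne\emptyset\}|.$$

We write $\mathsf{OPT}_k$ for the minimum. The *agreement* version maximizes $\mathsf{agree}(G,\mathcal I)=\binom n2-\mathsf{dis}(G,\mathcal I)$.

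*Relationship between the two objectives.* The case $k=1$ is trivial. For $k\ge2$, a random assignment to two disjoint intervals satisfies each edge with probability $1/2$. Hence
$$\mathsf{OPT}_k\le\frac12\binom n2\le\binom n2-\mathsf{OPT}_k. \tag{1}$$
A $(1+\varepsilon)$-approximation for disagreements therefore achieves at least a $1-\varepsilon$ fraction of the optimal agreement. There is no implication in the other direction.

*A graph with one negative edge.* Suppose $xy$ is the only negative edge and $k\ge3$. Assigning $[0,0]$ to $x$, $[1,1]$ to $y$ and $[0,1]$ to all other vertices violates nothing. Any multiplicative approximation must therefore locate $xy$. If this pair is uniformly random, an algorithm that reads $q$ signs succeeds with probability at most $(q+1)/\binom n2$. Thus $\Omega(n^2)$ time is necessary.

The same graph shows why earlier schemes do not apply. Rigidity [17] requires that the cost of a vertex at its optimal label, plus its cost at any other label, be at least a constant fraction of the size of its cluster. Here a vertex can leave a cluster of size $n-2$ and violate only one edge. A small cluster can thus determine where almost all vertices belong.

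### 2.1 Computational hardness

The hardness result of [7] uses incomplete graphs. The next theorem shows that a bound on $k$ is needed in complete graphs as well.

**Theorem 2.2.** *There is a constant $\varepsilon_0>0$ such that the following hold for the disagreement version on complete signed graphs.*

1. *Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $(1+\varepsilon_0)$-approximation when $k$ is part of the input, or when $k=\infty$.*
2. *Under ETH, there is no $(1+\varepsilon_0)$-approximation in time $2^{O(k^{1-\gamma})}\mathrm{poly}(n)$ for any $\gamma>0$.*

*The same holds for randomized algorithms under $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and randomized ETH, respectively.*

The proof, in Appendix A, is a reduction from the traveling salesman problem with distances one and two. It is a robust form of the classical connection between Hamiltonian paths and consecutive ones in incidence matrices [18].

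### 2.2 A linear-time scheme for disagreements

Our main result is the following.

**Theorem 2.3.** *Given a complete signed graph $G$, $k\in\mathbb N$, $\varepsilon$ and $\delta$, one can compute an assignment $\mathcal I$ with at most $k$ distinct intervals such that, with probability at least $1-\delta$,*
$$\mathsf{dis}(G,\mathcal I)\le(1+\varepsilon)\,\mathsf{OPT}_k.$$
*The running time is $\big(O(n^2)+2^{O(k\log(k/\varepsilon)/\varepsilon^2)}\big)\log(1/\delta)$.*

We outline the proof, which is given in Appendix B. Fix an optimal solution, and let $f_v(a)$ be the cost of giving interval $a$ to vertex $v$ against that solution. These costs depend only on the sizes of the optimal clusters and on their mean rows in the adjacency matrix. The clusters have $k$-means cost at most $2\,\mathsf{OPT}_k$. This lets us list candidates for their means, even when some clusters are tiny.

Knowing $f$ does not immediately give a solution. If all vertices choose a cheap interval at once, their choices may conflict with each other. We instead make $m=O(1/\varepsilon)$ copies of every vertex and label the copies one at a time. A copy pays for its conflicts with earlier copies, and it pays a multiple of the estimate of $f_v$ on behalf of the later ones. When we compare every choice with the optimal label and sum, all terms that mix our labels with the optimal ones cancel. Keeping a random copy of each vertex then loses only a factor $1+1/m$ in expectation.

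Finally, we run this procedure on a sparse sketch of the graph. Each candidate then takes time linear in $n$ rather than $n^2$.

### 2.3 Agreements with any number of intervals

**Theorem 2.4.** *Given a complete signed graph and any $k\in\mathbb N\cup\{\infty\}$, a $(1+\varepsilon)$-approximation for the agreement version with $k$ intervals can be computed, with probability at least $1-\delta$, in time $2^{O(\log^2(1/\varepsilon)/\varepsilon^2)}\cdot n\log^2(1/\delta)$.*

We prove this in Appendix C. Rounding endpoints to quantiles leaves $O(1/\varepsilon^2)$ distinct intervals. The same greedy procedure then applies, with costs estimated from one uniform sample.

## 3 Conclusion

On complete signed graphs, the agreement version of BEST INTERVAL APPROXIMATION has a PTAS for any number of intervals. The disagreement version has a linear-time scheme for every fixed $k$, and no PTAS for unrestricted $k$ unless $\mathrm P=\mathrm{NP}$.

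Our algorithms use completeness in an essential way, and we do not settle the approximability of agreements in sparse graphs. We also leave open the best approximation ratio for disagreements when $k$ is unrestricted.

## A Hardness Result

Here we prove Theorem 2.2. Let $F$ be a graph with $N\ge3$ vertices and $M$ edges. Give adjacent pairs distance $1$ and all other pairs distance $2$, and let $L(F)$ be the length of a shortest tour. A *linear forest* is a union of vertex-disjoint paths. Let $p(F)$ be the maximum number of edges in a linear forest of $F$.

A linear forest with $p$ edges extends to a tour of length at most $2N-p$. Conversely, a tour contains at most $p(F)+1$ edges of $F$. Thus
$$N\le L(F)\qquad\text{and}\qquad 2N-p(F)\le L(F)+1. \tag{2}$$

We use three known results.

* **Bounded-degree tours [20].** MAX 3SAT L-reduces to this tour problem on graphs of maximum degree at most an absolute constant $\Delta$. In particular, a formula with $c$ clauses is mapped in polynomial time to a graph with $L(F)=O(c)$. A $(1+\xi)$-approximate tour yields, in polynomial time, an assignment satisfying a $1-O(\xi)$ fraction of the optimal number of clauses.
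* **Short PCPs [9].** There is a constant $\xi_0>0$ and a polynomial-time map from 3-CNF formulas with $c$ clauses to 3-CNF formulas with $c\,\mathrm{polylog}\,c$ clauses that preserves satisfiability. If the input is unsatisfiable, at most a $1-\xi_0$ fraction of the output clauses can be satisfied.
* **Sparsification [15].** Under ETH, 3SAT with $c$ clauses cannot be decided in time $2^{o(c)}$.

### A.1 Construction

Let $F$ have maximum degree at most $\Delta$, and fix an integer $w\ge\Delta$. The graph $G$ has a set $K_x$ of $w$ vertices for each $x\in V(F)$, and one vertex $e$ for each edge $e\in E(F)$. Pairs inside a set $K_x$ are positive. For $e=xy$, the pairs between $e$ and $K_x\cup K_y$ are positive. All remaining pairs are negative.

### A.2 Structural lemmas

**Lemma A.1.** *For $k\ge2N$, including $k=\infty$, we have $\mathsf{OPT}_k\le w(M-p(F))+N\Delta^2/2$.*

*Proof.* Number $V(F)$ by $1,\dots,N$ so that the edges of a maximum linear forest join consecutive vertices. Give all of $K_x$ the interval $[x,x]$. Give a forest edge $\{x,x+1\}$ the interval $[x,x+1]$. Give every other edge the interval $[x,x]$ of one of its endpoints. This uses fewer than $2N$ intervals.

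Each edge outside the forest misses the set $K_y$ of its other endpoint, which causes $w$ violations. All other violations are between two edges of $F$ with a common endpoint, and there are at most $N\binom\Delta2$ such pairs. ∎

**Lemma A.2.** *From any interval assignment with $D$ violations, one can compute in polynomial time a linear forest of $F$ with at least $M-D/w$ edges.*

*Proof.* Choose representatives $q_x\in K_x$ independently and uniformly. Let $\alpha$ count the violated pairs of the form $\{e,q_x\}$, and let $\beta$ count those of the form $\{q_x,q_y\}$. A violated pair of $G$ is counted by $\alpha$ with probability $1/w$, by $\beta$ with probability $1/w^2$, or never, depending on its type. As $w\ge\Delta$, we get $\mathbb E[\alpha+\Delta\beta]\le D/w$. The method of conditional expectations finds representatives with $\alpha+\Delta\beta\le D/w$.

For each pair counted by $\beta$, delete one of $x,y$ from $F$. Also delete each edge that occurs in a pair counted by $\alpha$. At least $M-D/w$ edges remain.

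The representatives of the remaining vertices have pairwise disjoint intervals, which are ordered from left to right. The interval of a remaining edge $xy$ meets those of $q_x$ and $q_y$, and that of no other representative. So $x$ and $y$ are consecutive in this order, and the remaining edges form a linear forest. ∎

### A.3 Proof of Theorem 2.2

Take $k=2N$ or $k=\infty$, and suppose we have a $(1+\varepsilon_0)$-approximate assignment with $\varepsilon_0\le1$. The two lemmas give a tour of length at most
$$2N-M+(1+\varepsilon_0)\Big(M-p(F)+\frac{N\Delta^2}{2w}\Big)\le 2N-p(F)+\varepsilon_0M+\frac{N\Delta^2}{w}.$$
By (2) and $M\le\Delta N$, this is at most $(1+1/N+\varepsilon_0\Delta+\Delta^2/w)\,L(F)$.

Choose a constant $\xi>0$ so small that the loss $O(\xi)$ in the L-reduction is below $\xi_0$. Then choose constants $\varepsilon_0$ and $w$ with $\varepsilon_0\Delta\le\xi/3$ and $\Delta^2/w\le\xi/3$. Instances with $N<3/\xi$ can be solved exactly, so we always obtain a $(1+\xi)$-approximate tour.

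Composing the reductions, we decide a formula with $c$ clauses by approximating one instance with $N\le c\,\mathrm{polylog}\,c$ and $n=O(N)$. This proves the first claim. For $k=2N$ we have $k^{1-\gamma}=o(c)$, which proves the second. The reductions are deterministic, so they apply to randomized algorithms too. ∎

## B An Approximation Scheme for Disagreements

Let $A\in\{0,1\}^{V\times V}$ have $A_{vu}=1$ exactly when $u=v$ or $uv\in E^+$. Write $A_u$ for row $u$ and $\|\cdot\|$ for the Euclidean norm. A *pattern* is a symmetric matrix $H\in\{0,1\}^{k\times k}$ with ones on the diagonal. A *labeling* is a map $V\to[k]$. For labelings $\psi,\varphi$ define
$$Q_H(\psi,\varphi)=\sum_{v,u\in V}|A_{vu}-H_{\psi(v)\varphi(u)}|,\qquad Q_H(\psi)=Q_H(\psi,\psi).$$
The terms with $u=v$ in $Q_H(\psi)$ vanish. So if $H$ records which of $k$ intervals intersect, then $Q_H(\psi)$ is twice the number of disagreements.

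Theorem 2.3 follows from a statement about arbitrary patterns.

**Proposition B.1.** *Let $\mathcal H$ be a nonempty list of $k\times k$ patterns, and let $Q^*=\min_{H\in\mathcal H}\min_\varphi Q_H(\varphi)$. With probability at least $3/4$, Algorithm 1 returns $H\in\mathcal H$ and a labeling $\psi$ with $Q_H(\psi)\le(1+\varepsilon)Q^*$. Its running time is $O(n^2)+|\mathcal H|^4\,2^{O(k\log(k/\varepsilon)/\varepsilon^2)}$.*

*Proof of Theorem 2.3.* Let $\mathcal H$ list the intersection patterns of all $k$-tuples of closed intervals with endpoints in $[2k]$. Then $|\mathcal H|\le(2k)^{2k}$ and $Q^*=2\,\mathsf{OPT}_k$. Run Algorithm 1 independently $\lceil\log_2(1/\delta)\rceil$ times. Evaluate each output exactly in time $O(n^2)$, and return the best. ∎

Taking $|\mathcal H|=1$ gives the same guarantee for $k$ prescribed intervals. The rest of this appendix proves the proposition.

For $x\in\mathbb R$ and $h\in\{0,1\}$, let
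$$\lambda(x,h)=h+(1-2h)x=x+(1-2x)h.$$
This function is affine in $x$, and it equals $|x-h|$ for $x\in[0,1]$.

A real matrix $\tilde A$, not necessarily symmetric, is a *$\tau$-sketch* if
$$\Big|\sum_{(v,u)\in U}\big(\lambda(\tilde A_{vu},H_{\psi(v)\psi'(u)})-\lambda(A_{vu},H_{\psi(v)\psi'(u)})\big)\Big|\le\tau \tag{3}$$
for all patterns $H$, all labelings $\psi,\psi'$, and both $U=V^2$ and $U=\{(v,u):u<v\}$. In particular, $\tilde Q_H(\psi):=\sum_{v,u}\lambda(\tilde A_{vu},H_{\psi(v)\psi(u)})$ is then within $\tau$ of $Q_H(\psi)$.

A *table* $g$ consists of real numbers $g_v(a)$ for $v\in V$ and $a\in[k]$. We write $g(\psi)=\sum_v g_v(\psi(v))$.

We use the parameters
$$m=\lceil20/\varepsilon\rceil,\quad\eta=1/m,\quad\kappa=320k,\quad s=80m^2,\quad\theta=\frac1{sk\kappa},\quad R=\frac{20ks}\theta,$$
and the set of size guesses $\Gamma=\{0\}\cup\{\lfloor(1+\eta)^t\rfloor:t=0,1,\dots,\lceil\log_{1+\eta}n\rceil\}$.

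---

**Algorithm 1:** Minimizing disagreement

1. Choose *seed* rows $z_1,\dots,z_k$ of $A$ by $k$-means++. The first is a uniformly random row. Each later one is drawn with probability proportional to its squared distance from the nearest earlier seed. If all these distances are zero, repeat a seed.
2. Let $Z$ be the matrix whose row $Z_u$ is a seed nearest to $A_u$. Set $d_u=\|A_u-Z_u\|^2$ and $\Phi=\sum_u d_u$.
3. Form a *pool* of the seeds and $R$ independently drawn rows, where row $u$ has probability $d_u/\Phi$. If $\Phi=0$, use only the seeds.
4. Compute $\tilde A$ as in Lemma B.5, with $X=A-Z$, $\Omega$ the support of $X$, $\gamma=\eta/\kappa$ and $\beta=1/20$.
5. For every $H\in\mathcal H$, every $(\hat n_1,\dots,\hat n_k)\in\Gamma^k$, and every choice of $\hat\mu_1,\dots,\hat\mu_k$ as averages of $s$ pool rows each (repetition allowed), set
$$g_v(a)=\frac1{1-2\eta}\sum_{c=1}^k\hat n_c\,\lambda(\hat\mu_c(v),H_{ac}), \tag{4}$$
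and record $(H,\psi)$ for each output $\psi$ of $\mathsf{Greedy}(H,g,\tilde A,m)$.
6. Return a recorded pair that minimizes $\tilde Q_H(\psi)$.

---

**Algorithm 2:** $\mathsf{Greedy}(H,g,\tilde A,m)$

1. Process the *copies* $(i,v)\in[m]\times V$ in lexicographic order $\prec$. Let $y_i(v)$ be a label $a\in[k]$ that minimizes
$$(m-i+1)\,g_v(a)+\sum_{(j,u)\prec(i,v)}\lambda(\tilde A_{vu},H_{a\,y_j(u)}). \tag{5}$$
2. Output $5m$ independent labelings $\psi$. To form one, choose $i_v\in[m]$ independently and uniformly for each $v$, and set $\psi(v)=y_{i_v}(v)$.

---

We begin with the greedy procedure. The labeling $\varphi$ in the following lemma is not known to the algorithm.

**Lemma B.2.** *Let $m\ge1$ be any integer and let $\tilde A$ be a $\tau$-sketch. Suppose that a labeling $\varphi$ and a number $B$ satisfy*
$$g(\psi)-g(\varphi)\ge Q_H(\psi,\varphi)-B\qquad\text{for all labelings }\psi. \tag{6}$$
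*Then, with probability at least $31/32$, some output $\psi$ of Algorithm 2 has $Q_H(\psi)\le(1+1/m)^2(B+2\tau)$.*

*Proof.* Summing over all pairs of copies with $(j,u)\prec(i,v)$, define
$$S=\sum\lambda(A_{vu},H_{y_i(v)y_j(u)}),\qquad S_\varphi=\sum\lambda(A_{vu},H_{\varphi(v)y_j(u)}).$$
Define $\tilde S$ and $\tilde S_\varphi$ in the same way with $\tilde A$ in place of $A$.

At copy $(i,v)$, the value of (5) at $y_i(v)$ is at most its value at $\varphi(v)$. Adding these inequalities gives
$$\tilde S+\sum_{i=1}^m(m-i+1)\big(g(y_i)-g(\varphi)\big)\le\tilde S_\varphi. \tag{7}$$

Each of the four sums splits into $\binom{m+1}2$ blocks, one for each pair $j\le i$. A block ranges over $V^2$ if $j<i$, and over $\{(v,u):u<v\}$ if $j=i$. Since (3) holds for all labelings, it applies even though the $y_i$ depend on $\tilde A$. Hence $|\tilde S-S|$ and $|\tilde S_\varphi-S_\varphi|$ are both at most $\binom{m+1}2\tau$.

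Next we bound $S_\varphi$. Its terms are nonnegative, and at most $m-j+1$ copies of any vertex $v$ come after $(j,u)$. By the symmetry of $A$ and $H$,
$$S_\varphi\le\sum_{j=1}^m(m-j+1)\,Q_H(y_j,\varphi).$$

Substituting these bounds and (6) into (7), we obtain
$$S+\sum_{i=1}^m(m-i+1)\big(Q_H(y_i,\varphi)-B\big)\le\sum_{j=1}^m(m-j+1)\,Q_H(y_j,\varphi)+2\binom{m+1}2\tau.$$
The terms $Q_H(y_i,\varphi)$ cancel, leaving $S\le\binom{m+1}2(B+2\tau)$.

For an output $\psi$, the indices $i_u$ and $i_v$ are independent when $u\ne v$. The terms with $u=v$ in $Q_H(\psi)$ vanish. Therefore
$$\mathbb E\,Q_H(\psi)=\frac1{m^2}\sum_{u\ne v}\sum_{i,j}|A_{vu}-H_{y_i(v)y_j(u)}|\le\frac{2S}{m^2}\le\Big(1+\frac1m\Big)(B+2\tau).$$
By Markov's inequality, one output exceeds the claimed bound with probability at most $(1+1/m)^{-1}$. If the bound is zero, this probability is zero. All $5m$ outputs exceed it with probability at most $(1+1/m)^{-5m}\le2^{-5}$. ∎

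Now fix an optimal pair $(H,\varphi)$, so that $Q_H(\varphi)=Q^*$. Let $C_c=\varphi^{-1}(c)$ and $n_c=|C_c|$. Let $\mu_c$ be the mean of the rows $A_u$ with $u\in C_c$, and put $\mu_c=0$ if $C_c$ is empty. The next lemma shows that approximate sizes and means are enough for condition (6).

**Lemma B.3.** *Suppose that $n_c\le\hat n_c\le(1+\eta)n_c$ and $\hat\mu_c\in[0,1]^V$ for all $c$, and that*
$$\sum_c n_c\|\hat\mu_c-\mu_c\|^2\le\eta^2Q^*. \tag{8}$$
*Then the table (4) satisfies (6) with $B=\frac{1+3\eta}{1-2\eta}Q^*$.*

*Proof.* Fix $\psi$ and put $\sigma_{vc}=H_{\psi(v)c}-H_{\varphi(v)c}\in\{-1,0,1\}$. As $A$ is symmetric, $\sum_{u\in C_c}A_{vu}=n_c\mu_c(v)$. From $\lambda(x,h)=x+(1-2x)h$ we get
$$Q_H(\psi,\varphi)-Q^*=\sum_{v,c}n_c(1-2\mu_c(v))\,\sigma_{vc},$$
$$(1-2\eta)\big(g(\psi)-g(\varphi)\big)=\sum_{v,c}\hat n_c(1-2\hat\mu_c(v))\,\sigma_{vc}.$$
The coefficients of $\sigma_{vc}$ in these two sums differ by
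$$\big|(\hat n_c-n_c)(1-2\hat\mu_c(v))-2n_c(\hat\mu_c(v)-\mu_c(v))\big|\le\eta n_c+2n_c|\hat\mu_c(v)-\mu_c(v)|.$$

Let $D=\sum_{v,c}n_c|\sigma_{vc}|=\sum_{v,c}n_c\sigma_{vc}^2$. The triangle inequality through $A_{vu}$ gives
$$D=\sum_{v,u}|H_{\psi(v)\varphi(u)}-H_{\varphi(v)\varphi(u)}|\le Q_H(\psi,\varphi)+Q^*.$$
By Cauchy–Schwarz and (8), the two sums differ by at most
$$\eta D+2\eta\sqrt{DQ^*}\le2\eta D+\eta Q^*\le2\eta\,Q_H(\psi,\varphi)+3\eta Q^*.$$
Thus $(1-2\eta)(g(\psi)-g(\varphi))\ge(1-2\eta)Q_H(\psi,\varphi)-(1+3\eta)Q^*$. Dividing by $1-2\eta$ gives (6). ∎

We next show, following [6, 14], that the pool provides such means.

**Lemma B.4.** *With probability at least $17/20$, we have $\Phi\le\kappa Q^*$ and some choice of $\hat\mu_1,\dots,\hat\mu_k$ in Line 5 satisfies (8).*

*Proof.* Let $\mathrm{var}_c=\sum_{u\in C_c}\|A_u-\mu_c\|^2$. The mean minimizes the sum of squared distances. Comparing $\mu_c$ with the vector $(H_{c\,\varphi(v)})_{v\in V}$ therefore gives $\sum_c\mathrm{var}_c\le Q^*$.

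Arthur and Vassilvitskii [3] proved that the expected cost of $k$-means++ seeding is at most $8(\ln k+2)$ times the optimal $k$-means cost. Hence $\mathbb E\,\Phi\le16kQ^*$, and $\Phi\le\kappa Q^*$ holds with probability at least $19/20$. Fix seeds for which it holds.

For a nonempty cluster $C_c$, call $u\in C_c$ *far* if $d_u>\theta\Phi/n_c$. Set $x_u=A_u$ if $u$ is far, and $x_u=Z_u$ otherwise. In both cases $\|x_u-A_u\|^2\le\theta\Phi/n_c$.

Suppose $u_1,\dots,u_s$ are independent and uniform in $C_c$, and put $\hat\mu_c=\frac1s\sum_t x_{u_t}$ and $\bar\mu_c=\frac1s\sum_t A_{u_t}$. Convexity gives $n_c\|\hat\mu_c-\bar\mu_c\|^2\le\theta\Phi$. Independence gives $n_c\,\mathbb E\|\bar\mu_c-\mu_c\|^2=\mathrm{var}_c/s$. Using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, we get
$$\mathbb E\sum_c n_c\|\hat\mu_c-\mu_c\|^2\le2k\theta\Phi+\frac{2Q^*}s\le\frac{4Q^*}s=\frac{\eta^2Q^*}{20}.$$
So (8) fails with probability at most $1/20$. This needs no independence between different clusters. For an empty cluster, take $\hat\mu_c=z_1$.

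It remains to couple these samples with the pool so that every $x_{u_t}$ is likely to be a pool row. If $\Phi=0$, every $x_u$ is a seed and there is nothing to do. Otherwise, extend the draws of Line 3 to an infinite sequence, for the analysis only. For each nonempty cluster $C_c$, process every draw as follows, with fresh auxiliary randomness. Let $\rho$ be the fraction of vertices in $C_c$ that are far.

* If the draw is a far vertex $u\in C_c$, *emit* $u$ with probability $\theta\Phi/(n_cd_u)\le1$.
* If nothing was emitted, then with probability $\theta(1-\rho)/(1-\theta\rho)\le1$ emit a uniformly random vertex of $C_c$ that is not far.

The first rule emits each far vertex with probability $\theta/n_c$, so it emits nothing with probability $1-\theta\rho$. The second rule therefore also emits each other vertex of $C_c$ with probability $\theta/n_c$. It follows that the first $s$ emitted vertices are independent and uniform in $C_c$, and we use them as $u_1,\dots,u_s$.

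The expected number of draws needed for one cluster is $s/\theta$. By Markov's inequality and a union bound, $R=20ks/\theta$ draws suffice for all clusters with probability at least $19/20$. In that event, each $x_{u_t}$ is a seed or one of the first $R$ drawn rows. Adding the three failure probabilities proves the lemma. ∎

The last two lemmas concern the sketch.

**Lemma B.5.** *Let $X\in[-1,1]^{V\times V}$ vanish outside $\Omega\subseteq V^2$, and let $\gamma,\beta\in(0,1)$. Draw*
$$T=\big\lceil2\gamma^{-2}\ln\big(4\cdot2^{k^2}k^{2n}/\beta\big)\big\rceil$$
*positions independently and uniformly from $\Omega$. Let $\tilde X_{vu}$ be $X_{vu}|\Omega|/T$ times the number of draws of $(v,u)$, with $\tilde X=0$ if $\Omega=\emptyset$. With probability at least $1-\beta$, the matrix $\tilde A=(A-X)+\tilde X$ is a $\gamma|\Omega|$-sketch.*

*Proof.* The case $\Omega=\emptyset$ is trivial. Fix $H,\psi,\psi'$ and $U$. The sum in (3) equals $\langle W,\tilde X\rangle-\langle W,X\rangle$, where $W_{vu}=1-2H_{\psi(v)\psi'(u)}$ on $U$ and $W_{vu}=0$ elsewhere.

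The quantity $\langle W,\tilde X\rangle$ is the average of $T$ independent variables in $[-|\Omega|,|\Omega|]$, each with mean $\langle W,X\rangle$. By Hoeffding's inequality, it deviates by more than $\gamma|\Omega|$ with probability at most $2e^{-T\gamma^2/2}$. A union bound over the at most $2\cdot2^{k^2}k^{2n}$ choices finishes the proof. ∎

**Lemma B.6.** *Suppose $\tilde A=Z+\tilde X$, where each row of $Z$ is one of $k$ given vectors $z_1,\dots,z_k$ and $\tilde X$ has at most $T$ nonzero entries, stored by rows. Then running Algorithm 2 and computing $\tilde Q_H$ for all its outputs takes $O(m(k^2n+kT))$ arithmetic operations.*

*Proof.* Let $w_{uc}$ be the number of processed copies of $u$ with label $c$. Maintain these counts, the totals $\sum_u w_{uc}$, and the $k^2$ sums $\sum_u z_j(u)w_{uc}$. Updating them takes $O(k)$ operations per copy. The sum in (5) equals
$$\sum_c\Big(H_{ac}\sum_u w_{uc}+(1-2H_{ac})\Big(\sum_u Z_{vu}w_{uc}+\sum_u\tilde X_{vu}w_{uc}\Big)\Big).$$
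If row $v$ of $\tilde X$ has $T_v$ nonzero entries, this can be evaluated for all $a$ with $O(k^2+kT_v)$ operations. Summing over the copies gives the bound for Line 1.

To compute $\tilde Q_H(\psi)$, set $w_{uc}=\mathbb 1(\psi(u)=c)$ and sum the same expression over $v$ with $a=\psi(v)$. This takes $O(k^2n+kT)$ operations for each of the $5m$ outputs. ∎

*Proof of Proposition B.1.* We first bound the cost. The matrix $A-Z$ has exactly $\Phi$ nonzero entries, all equal to $\pm1$. By Lemmas B.4 and B.5, with probability at least $16/20$ the matrix $\tilde A$ is an $\eta Q^*$-sketch and Line 5 tries means that satisfy (8).

For every $c$, the set $\Gamma$ contains a number in $[n_c,(1+\eta)n_c]$. So some iteration uses the optimal pattern and meets the assumptions of Lemma B.3. Since $\eta\le1/20$, condition (6) holds in that iteration with $B=(1+6\eta)Q^*$. By Lemma B.2, with probability at least $31/32$ the iteration records a pair of cost at most $(1+\eta)^2(1+8\eta)Q^*$.

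Selecting by $\tilde Q$ instead of $Q$ loses at most $2\eta Q^*$. The returned pair therefore has cost at most
$$\big((1+\eta)^2(1+8\eta)+2\eta\big)Q^*\le(1+13\eta)Q^*\le(1+\varepsilon)Q^*.$$
The total failure probability is at most $4/20+1/32<1/4$.

We now bound the running time. Lines 1 and 2 compute $O(kn)$ Hamming distances between rows. After packing the rows into blocks of $\Theta(\log n)$ bits, table lookup does this in time $O(n^2+kn^2/\log n)$. This is $O(n^2)$ if $k\le\log_2n$, and $2^{O(k)}$ otherwise. We have $R=\mathrm{poly}(k/\varepsilon)$ and $T=n\cdot\mathrm{poly}(k/\varepsilon)$, so Lines 3 and 4 take time $O(n^2)+n\cdot\mathrm{poly}(k/\varepsilon)$.

Line 5 has at most $|\mathcal H|\,|\Gamma|^k(R+k)^{ks}$ iterations. After clearing the common denominator $s(m-2)T$, all numbers are integers with $O(\log(nk/\varepsilon))$ bits. By Lemma B.6, each iteration takes time $n\cdot\mathrm{poly}(k/\varepsilon)$, including the construction of $g$.

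Finally, $|\Gamma|=O(m\ln n)$ and $(\ln n)^k=(2k\ln n^{1/(2k)})^k\le(2k)^k\sqrt n$. The total time is thus $O(n^2)+\Lambda n^{3/2}$, where $\Lambda=|\mathcal H|\,2^{O(k\log(k/\varepsilon)/\varepsilon^2)}$. If $\Lambda\le\sqrt n$, the second term is at most $n^2$. Otherwise it is at most $\Lambda^4$. ∎

## C Agreements with Any Number of Intervals

We first show that few intervals suffice when an additive error is allowed.

**Lemma C.1.** *For every $k\in\mathbb N\cup\{\infty\}$ and $m\in\mathbb N$, we have $\mathsf{OPT}_{\min(k,m^2)}\le\mathsf{OPT}_k+2n^2/m$.*

*Proof.* Let $I_v=[\ell_v,r_v]$ be an optimal assignment with at most $k$ distinct intervals. For an endpoint $x$, let $c(x)$ be the number of the $2n$ endpoints, counted with multiplicity, that are strictly smaller than $x$. Put $\pi(x)=\lfloor m\,c(x)/(2n)\rfloor\in\{0,\dots,m-1\}$, and replace $I_v$ by $[\pi(\ell_v),\pi(r_v)]$. Equal intervals stay equal, so at most $\min(k,m^2)$ distinct intervals remain.

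Since $\pi$ is nondecreasing, intersecting intervals still intersect. A disjoint pair with $r_u<\ell_v$ becomes intersecting only if $\pi(r_u)=\pi(\ell_v)$. Fix $v$, and let $x$ be the smallest endpoint with $\pi(x)=\pi(\ell_v)$. Every such $r_u$ lies in $[x,\ell_v)$, which contains $c(\ell_v)-c(x)<2n/m$ endpoints. Summing over $v$, fewer than $2n^2/m$ pairs change. ∎

*Proof of Theorem 2.4.* Assume $k\ge2$. In this proof, set
$$m=\lceil432/\varepsilon\rceil,\quad\eta=1/m,\quad q=\min(k,m^2),\quad s=\lceil m^2\ln(2qm)\rceil.$$
We use the definitions of Appendix B with $q$ labels. Apply Lemma B.5 with $X=A$, $\Omega=V^2$, $\gamma=\eta$ and $\beta=\delta/2$. This reads only $T=\mathrm{poly}(1/\varepsilon)\,(n+\log(1/\delta))$ signs. Condition on the event that $\tilde A$ is an $\eta n^2$-sketch.

A *trial* draws $u_1,\dots,u_s$ independently and uniformly from $V$. For each of the at most $(2q)^{2q}$ patterns $H$ of $q$ intervals and each $(b_1,\dots,b_s)\in[q]^s$, it runs Algorithm 2 with the table
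$$g_v(a)=\frac ns\sum_{t=1}^s|A_{vu_t}-H_{ab_t}|.$$
We perform $\lceil\log_2(2/\delta)\rceil$ independent trials and return the output with the smallest value of $\tilde Q$. Each trial makes at most $(2q)^{2q}q^s=2^{O(\log^2(1/\varepsilon)/\varepsilon^2)}$ calls. Lemma B.6 with $Z=0$ gives the stated running time.

For the analysis, let $(H,\varphi)$ be optimal for $q$ intervals. Put $Q^*=Q_H(\varphi)=2\,\mathsf{OPT}_q\le n^2$ and $f_v(a)=\sum_u|A_{vu}-H_{a\varphi(u)}|$. Consider the call with this $H$ and with $b_t=\varphi(u_t)$ for all $t$. By Hoeffding's inequality and a union bound over the labels,
$$\mathbb E\max_a|g_v(a)-f_v(a)|\le\eta n+2qe^{-2s\eta^2}n\le2\eta n.$$
By Markov's inequality, the sum of these maxima over $v$ is at most $20\eta n^2$ with probability at least $9/10$. In that case $|g(\psi)-Q_H(\psi,\varphi)|\le20\eta n^2$ for all $\psi$, so (6) holds with $B=Q^*+40\eta n^2$.

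By Lemma B.2, each trial produces a pair of cost at most $(1+\eta)^2(Q^*+42\eta n^2)$ with probability at least $1-1/10-1/32>1/2$. Including the failure probability of the sketch, with probability at least $1-\delta$ the returned pair has cost at most
$$(1+\eta)^2(Q^*+42\eta n^2)+2\eta n^2\le Q^*+50\eta n^2.$$
By Lemma C.1, it has at most $\mathsf{OPT}_q+25\eta n^2\le\mathsf{OPT}_k+27\eta n^2$ disagreements.

By (1), the optimal agreement is at least $\frac12\binom n2\ge n^2/8$. The returned assignment therefore achieves at least a fraction $1-216\eta\ge1-\varepsilon/2\ge1/(1+\varepsilon)$ of it. ∎
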